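\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}

\theoremstyle{definition}
\newtheorem{Defn}{Definition}[section]
\newtheorem{Lem}[Defn]{Lemma}
\newtheorem{Thm}[Defn]{Theorem}
\newtheorem{Eg}{Example}[section]
\newtheorem{Prin}{Principle}[section]

\newcommand{\defn}{\textbf}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof}\par}
\newcommand{\eop}[1]{\par\noindent\textbf{EndProof#1}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\Lab}{\mathit{Lab}}

\title{True More Often Than Not:\\ A Complexity Dichotomy for Finite Sets of Rule Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defeasible rule may be read as saying that its examples outnumber its counter-examples.
Fix any finite set of rule forms over a finite domain, let a rule be a list of instances of these forms, and allow no separate facts.
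We show that deciding whether a set of such rules, at least one of them defeasible, can hold together is either solved by a fixed level of the Sherali--Adams linear program or NP-complete.
This follows from a dichotomy for deciding whether a sum of functions, taken from a fixed finite set of rational-valued functions on a finite domain, has a negative value.
In particular, for every finite set of relations on a finite domain and every rational $t$, deciding whether more than a fraction $t$ of a list of constraints can be satisfied is in P or NP-complete.
The P versus NP-hard dichotomy of Thapper and \v{Z}ivn\'y for finite-valued constraint languages is a special case.
\end{abstract}

\section{Introduction}

Our subject is statements such as `neighbours usually disagree', which
(a) say that something happens more often than not, and
(b) mention no number.
Billington (2017) calls reasoning with such statements \textit{plausible reasoning}.
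He lists principles for it and builds a logic that obeys them.
But he leaves correctness informal, because he sees no way of showing that a logic is correct.
It is still informal in his later account (Billington, 2026).

The frequency reading does settle one part of correctness.
It determines which rules can hold together, and what else must then hold.
So we may ask for which kinds of rule these questions can be answered both exactly and efficiently.

The absence of numbers matters here.
If a threshold may be supplied with the input then we have an optimisation problem, and such problems were classified by Thapper and \v{Z}ivn\'y (2016).
But if the threshold is fixed then a hard problem can become easy.
Finding a largest cut is NP-hard, yet every simple graph with an edge has a cut containing more than half of its edges.

We pursue two goals.
One is to classify, for every finite set $\Gamma$ of rational-valued functions on a finite domain, the problem of whether a sum of functions from $\Gamma$ takes a negative value.
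We define a property of $\Gamma$ called tameness.
If $\Gamma$ is tame then a linear program of polynomial size solves the problem.
Otherwise the problem is NP-complete.

The other is to apply this classification to plausible reasoning.
It tells us, assuming P $\neq$ NP, exactly which finite sets of rule forms allow an efficient and correct test of whether rules can hold together.
We also treat propositional rules of any length that are made of literals on distinct atoms.
When both defeasible and warning rules are allowed, the test is polynomial at the threshold one half, and NP-complete at every other rational threshold strictly between 0 and 1.

Three restrictions should be kept in mind.
Our descriptions contain defeasible and warning rules, but no separate facts or priorities.
A rule may have many instances, and the hardness half of the dichotomy uses such rules.
And we study only what the frequency reading forces, not the further conclusions that a non-monotonic logic may choose to draw.

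Section~\ref{S:sums} fixes our notation, and Section~\ref{S:principles} says what we mean by correct reasoning.
Earlier work is reviewed in Section~\ref{S:earlier}.
Tameness is defined in Section~\ref{S:tame} and illustrated in Section~\ref{S:examples}.
The theorems are stated and discussed in Section~\ref{S:properties}, and Section~\ref{S:conclusion} concludes.
The three appendices contain the proofs.

\section{Sums of Local Functions}\label{S:sums}

We write $[m..n]$ for the set of integers from $m$ to $n$, and $\{\}$ for the empty set.
Throughout, $D$ is a finite set of $d\ge2$ values, and every set of variables is finite.
An \defn{assignment} on $V$ is an element $x$ of $D^V$, and $x|U$ is its restriction to $U$.
The union of assignments $b$ and $x$ on disjoint sets is written $(b,x)$.
An operation $\varphi:D^m\to D$ acts on $m$ assignments one variable at a time.

\begin{Defn}\
\begin{compactenum}[1)]
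\item A \defn{language} $\Gamma$ is a finite set of functions $f:D^j\to\mathbb{Q}$, whose arities $j\ge1$ may differ. The largest arity is denoted by $k$.
\item A \defn{term} on $V$ is an expression $f(v_1,\dots,v_j)$, where $f\in\Gamma$ and $v_1,\dots,v_j$ are distinct elements of $V$. It denotes a function on $D^V$.
\item A \defn{sum} on $V$ is a linear combination of terms on $V$ with non-negative rational coefficients.
\item A \defn{penalty} is a sum that has no negative value.
\item $\Neg(\Gamma)$ is the problem of deciding whether a given sum has a negative value.
\end{compactenum}
\end{Defn}

We say $\Gamma$ is \defn{closed under identification} iff equating some arguments of a member of $\Gamma$ always gives a member of $\Gamma$.
Allowing repeated variables in terms amounts to replacing $\Gamma$ by its closure under identification, which is finite.
So our convention is the more general one.

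\begin{Defn} Suppose $\ell\ge k$.
\begin{compactenum}[1)]
\item A \defn{local distribution} $\mu$ of \defn{level} $\ell$ on $V$ consists of a probability distribution $\mu_U$ on $D^U$ for each $U\subseteq V$ with $|U|\le\ell$, such that $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$.
\item The \defn{support} of $\mu$ is the set of all assignments with positive probability under some $\mu_U$.
\item If $T$ is a term whose set of variables is $U$ then $\mu(T)$ is its expectation under $\mu_U$. This is extended linearly to sums.
\item $\Gamma$ is \defn{local} iff there is an $\ell$ such that $\mu(P)\ge0$ for every $V$, every penalty $P$ on $V$, and every local distribution $\mu$ of level $\ell$ on $V$.
\end{compactenum}
\end{Defn}

The local distributions of level $\ell$ on $V$ form a rational polytope, the relaxation of Sherali and Adams (1990).
For fixed $\ell$ its description has polynomial size.
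Every assignment $x$ gives a local distribution $\delta_x$ with $\delta_x(F)=F(x)$.
So if $\Gamma$ is local then $\Neg(\Gamma)$ is solved in polynomial time by minimising $\mu(F)$.

\section{Principles of Correct Plausible Reasoning}\label{S:principles}

\subsection{Representation}

A variable stands for a lottery whose possible outcomes are the elements of $D$.
If $d=2$ then it is a propositional atom.

\begin{Defn}\
\begin{compactenum}[1)]
\item A \defn{form} is a pair $(A,c)$ of subsets of some $D^j$, called its antecedent and its consequent.
Its \defn{deficit} is the function that is $+1$ on $A-c$, is $-1$ on $A\cap c$, and is $0$ elsewhere.
\item An \defn{instance} of the form is its application to $j$ distinct variables.
\item A \defn{rule} $r$ is a non-empty finite list of instances, with repetition allowed, which is marked as either \defn{defeasible} or \defn{warning}.
Its deficit $F_r$ is the sum of the deficits of these instances.
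\item A \defn{description} is a finite set of rules, at least one of which is defeasible.
\end{compactenum}
\end{Defn}

So $F_r(x)$ is the number of counter-examples to $r$ in $x$ minus the number of examples.

\begin{Defn}\label{D:coherent}
Let $p$ be a probability distribution on $D^V$, and write $p(F)$ for the expectation of $F$.
\begin{compactenum}[1)]
\item $p$ \defn{satisfies} a defeasible rule $r$ iff $p(F_r)<0$, and a warning rule $r$ iff $p(F_r)\le0$.
\item A description is \defn{coherent} iff some $p$ satisfies all its rules.
\item A description \defn{entails} $r$ iff every $p$ that satisfies all its rules satisfies $r$.
\end{compactenum}
\end{Defn}

A defeasible rule with one instance is written $A\Rightarrow c$, and says that $p(c\mid A)>\frac12$.
A warning rule with one instance is written $A\leadsto c$, and merely denies $A\Rightarrow\neg c$.
For several instances we are using the aggregating semantics of Kern-Isberner and Thimm (2010), with an inequality in place of an exact probability.

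The \defn{opposite} of a rule is obtained by complementing its consequents and changing its mark.
A description entails $r$ iff adding the opposite of $r$ gives an incoherent description.
So entailment reduces to coherence.

\begin{Eg}[The 3-lottery example]\label{E:lottery}
This example is Billington's.
Let $D=[1..3]$, and take the three rules `usually $v\ne i$'.
The uniform distribution satisfies them, although no assignment makes all three consequents true.
\end{Eg}

\begin{Eg}[The Disagreement example]\label{E:disagree}
Let $D=\{0,1\}$, and let the variables be the vertices of a graph.
`Neighbours usually disagree' is a defeasible rule with one instance for each edge.
Its form has antecedent $D^2$ and consequent $\{(0,1),(1,0)\}$.
\end{Eg}

\subsection{Correctness and Feasibility}

Fix a set of forms, and consider descriptions that use only these forms.

\begin{Prin}[The Coherence Principle]\label{P:coherence}
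A proof algorithm must report that a description is coherent iff it is coherent.
\end{Prin}

\begin{Prin}[The Feasibility Principle]\label{P:feasible}
A proof algorithm should run in polynomial time.
\end{Prin}

Neither the input nor the output contains a probability.
The algorithm may use numbers internally, which Billington (2017, Section 3.1) also permits.
Our question is when the two principles can be met together.

\section{Some Earlier Classifications}\label{S:earlier}

Probabilistic satisfiability is NP-complete (Georgakopoulos, Kavvadias, \& Papadimitriou, 1988).
When numerical bounds are part of the input, deduction is NP-hard even for conditionals between basic events (Lukasiewicz, 1999).
Threshold consequence has no complete finite set of Horn rules (Paris \& Simmonds, 2009), and Moss and Pedersen (2026) show that strict majorities are not finitely axiomatisable in their language.
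These results do not say which rule forms are easy.

Bulatov (2017) and Zhuk (2020) classified the problem of satisfying all of a list of constraints.
Thapper and \v{Z}ivn\'y (2016) classified the minimisation of sums of rational-valued functions, and theirs is the closest result to ours.
Kolmogorov, Krokhin, and Rol\'inek (2017) extended the classification to infinite values.
In the decision versions of these minimisation problems the threshold belongs to the input.
So adding a constant to a function changes nothing, whereas for us it can change the complexity.
Barto, Butti, Kazda, Viola, and \v{Z}ivn\'y (2024) give an algebraic theory of reductions between valued promise problems, but not a dichotomy.
We know of no published classification of $\Neg(\Gamma)$.

One way in which a fixed threshold helps is familiar: a function with mean zero either vanishes or takes both signs.
It underlies work on beating a random assignment (Alon, Gutin, Kim, Szeider, \& Yeo, 2011).
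Lai, Endrullis, and Moss (2016) perturb independent events to realise patterns of `most' statements.
Theorem~\ref{T:literal}(1) uses the same idea.

Our proofs borrow several tools.
The use of Farkas' Lemma to connect valued languages with operations is developed by Cohen, Cooper, Creed, Jeavons, and \v{Z}ivn\'y (2013).
Thapper and \v{Z}ivn\'y (2017) close the support of an optimal local distribution under such operations.
The interpolation property of near-unanimity operations is due to Baker and Pixley (1975), and its use for constraints to Feder and Vardi (1998).
Dalmau, Krokhin, and Manokaran (2018) showed, for languages with equality and all singleton relations, that the lack of such an operation makes constant-factor approximation NP-hard.
Our reduction follows that idea.
It uses the indicator construction of Jeavons, Cohen, and Gyssens (1997), and a set system in the style of Lund and Yannakakis (1994).

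\section{Tame Languages}\label{S:tame}

\subsection{Pins and Morphisms}

A reduction to $\Neg(\Gamma)$ needs a negative quantity against which penalties can be weighed.
Since constants need not be available, this quantity has to come from a few variables on which some sum $H$ is negative.
The values of these variables also affect what the penalties can express.
So we consider penalties in which some values are held fixed.

\begin{Defn}\
\begin{compactenum}[1)]
\item A \defn{pin} is an assignment $b$ on a finite set $U$.
\item If $P$ is a penalty on $U\cup W$, where $W$ is disjoint from $U$ and may be empty, then $Z_b(P)=\{x\in D^W:P(b,x)=0\}$.
\item Let $b$ and $u$ be pins on $U$.
An operation $\varphi:D^m\to D$ is a \defn{morphism} from $b$ to $u$ iff for all such $W$ and $P$,
\[x^1,\dots,x^m\in Z_b(P)\quad\text{implies}\quad\varphi(x^1,\dots,x^m)\in Z_u(P).\]
\item $b\to u$ means that there is a unary morphism from $b$ to $u$.
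\end{compactenum}
\end{Defn}

Projections are morphisms from $b$ to $b$, and morphisms can be composed.
So $\to$ is reflexive and transitive.
The \defn{diagonal} $t\mapsto\varphi(t,\dots,t)$ of a morphism is a morphism.
By taking $W=\{\}$ we see that if $b\to u$ then every penalty on $U$ that vanishes at $b$ vanishes at $u$.

\subsection{Tameness}

\begin{Defn}\label{D:tame}\
\begin{compactenum}[1)]
\item Let $q:D^K\to D$ have image $E$, where $K\ge3$.
We call $q$ \defn{near-unanimous on its image} iff $q(t_1,\dots,t_K)=c$ whenever all the $t_i$ are in $E$ and at least $K-1$ of them equal $c$.
\item A \defn{witness} for a pin $b$ is a morphism from $b$ to $b$ that is near-unanimous on its image.
A pin is \defn{tame} iff it has a witness.
\item $\Gamma$ is \defn{tame} iff for every $U$, every sum $H$ on $U$, and every pin $b$ on $U$ with $H(b)<0$, there is a tame pin $u$ such that $b\to u$ and $H(u)<0$.
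\end{compactenum}
\end{Defn}

A constant operation is near-unanimous on its image.
The arity of a witness can be increased by adding an argument that is ignored.
A penalty remains a penalty when its variables are renamed or unused variables are added.
Hence a witness for $b$ is also a witness for every renamed restriction of $b$.

\section{Examples}\label{S:examples}

We use two standard facts about a two-element domain.
No constant or near-unanimity operation preserves the ternary not-all-equal relation.
And none preserves both parity relations of a given arity $j\ge3$.

\subsection{The 3-lottery Example}

The deficits in Example~\ref{E:lottery} are unary, so each $Z_b(P)$ is a product of subsets of $D$.
The median of three values is one of those values, so it is a witness for every pin.
Hence the language is tame.
The median also serves for every language of submodular functions on a chain, because then each $Z_b(P)$ is closed under $\min$ and $\max$.

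\subsection{The Disagreement Example}

The deficit in Example~\ref{E:disagree} has mean zero under the uniform distribution.
So every penalty is identically zero, and every operation is a morphism.
Hence the language is tame, although minimising its sums is NP-hard.

Now ask instead that more than two thirds of the neighbours disagree.
The relevant function is $\frac23$ on equal values and $-\frac13$ on unequal values.
Its sum over a triangle is a penalty whose zeros form the not-all-equal relation.
So no pin is tame, and since the function has a negative value the language is not tame.

The same happens at one half if loops are allowed, because a triangle together with a loop is such a penalty.
So it matters whether terms may repeat variables.

\subsection{The Independent Set Example}

Let $D=\{0,1\}$, and let $\Gamma$ consist of the functions $x$, $-x$, and $xy$.
Minimising sums is NP-hard, since we can express the maximum independent set problem.
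But a penalty is non-negative on assignments with a single 1, so its net linear coefficients are non-negative.
Hence it is monotone, and the constant 0 is a witness for every pin.
So $\Gamma$ is tame, for a reason different from both of the previous ones.

\section{Properties of Tame and Untame Languages}\label{S:properties}

Our first two theorems form the dichotomy.

\begin{Thm}[Tame Languages]\label{T:tame}
If a language $\Gamma$ is tame then it is local.
Hence $\Neg(\Gamma)$ is in P, with coefficients written in binary.
\end{Thm}

\begin{Thm}[Untame Languages]\label{T:untame}
If a language $\Gamma$ is not tame then it is not local, and $\Neg(\Gamma)$ is NP-complete, even for integer coefficients written in unary.
\end{Thm}

So tameness and locality are equivalent, with no assumption from complexity theory.
Unless P $=$ NP, no polynomial-time method handles a language that local distributions cannot handle.

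Take any language, close it under identification, and add the constant functions $+1$ and $-1$.
Then $\Neg$ becomes the problem of comparing the minimum of a sum with a given number.
So the two theorems contain the P versus NP-hard dichotomy of Thapper and \v{Z}ivn\'y (2016), though not their simpler criterion for that case.

\begin{Thm}[Fixed Thresholds]\label{T:threshold}
Fix a finite set of relations on $D$ and a rational $t$.
The problem of whether some assignment satisfies more than a fraction $t$ of a given list of constraints, in which constraints may be repeated, is in P or NP-complete.
This holds whether or not a constraint may repeat a variable.
\end{Thm}

We now return to plausible reasoning.

\begin{Thm}[Correctness]\label{T:correct}
Fix a finite set of forms, and let $\Gamma$ be the set of their deficits.
\begin{compactenum}[1)]
\item Suppose $\Gamma$ is tame.
Then there is an $\ell$ such that a description is coherent iff some local distribution $\mu$ of level $\ell$ has $\mu(F_r)<0$ for its defeasible rules and $\mu(F_r)\le0$ for its warning rules.
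So coherence is in P.
Entailment is also in P, for rules whose opposites use the given forms.
\item If $\Gamma$ is not tame then coherence is NP-complete, even for descriptions with one rule.
\end{compactenum}
\end{Thm}

Thus, if P $\ne$ NP, Principles~\ref{P:coherence} and~\ref{P:feasible} can be met together iff $\Gamma$ is tame.

Definition~\ref{D:tame} refers to infinitely many sums.
When terms may repeat variables it can nevertheless be checked.

\begin{Thm}[Decidability]\label{T:decide}
There is an algorithm that decides whether a given language that is closed under identification is tame.
\end{Thm}

When atoms may be replaced by literals the classification is explicit.

\begin{Thm}[Propositional Languages]\label{T:boolean}
Suppose $D=\{+1,-1\}$, and $\Gamma$ is closed under changing the sign of an argument.
Then $\Gamma$ is tame iff at least one of the following holds.
\begin{compactenum}[1)]
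\item Every member of $\Gamma$ has mean at most zero under the uniform distribution.
\item No member of $\Gamma$ has a negative value.
\item Every member of $\Gamma$ is a polynomial of degree at most one.
\end{compactenum}
\end{Thm}

The last theorem concerns the kind of rule used by most Defeasible Logics.
A \defn{literal rule} has one instance, whose antecedent $A$ is a conjunction of any number of literals and whose consequent $c$ is a literal, all on distinct atoms.
In the \defn{$t$-reading}, $A\Rightarrow c$ means $p(A\wedge c)>t\,p(A)$, and $A\leadsto c$ means $p(A\wedge\neg c)\le t\,p(A)$.
The $\frac12$-reading is that of Definition~\ref{D:coherent}.

\begin{Thm}[Literal Rules]\label{T:literal}
Consider descriptions made of defeasible and warning literal rules.
\begin{compactenum}[1)]
\item In the $\frac12$-reading, coherence and entailment of a literal rule are in P.
\item If $t$ is rational, $0<t<1$, and $t\ne\frac12$, then coherence in the $t$-reading is NP-complete, even when antecedents have at most three literals.
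\end{compactenum}
\end{Thm}

\section{Conclusion}\label{S:conclusion}

We have classified, over every finite domain, the finite sets of rule forms for which coherence can be decided efficiently.
Either it is enough to consider a bounded number of lotteries at a time, or the problem is NP-complete.
Doing without numbers makes some reasoning easy even though the corresponding optimisation is hard.

Three questions remain.
We have not classified descriptions in which every rule has just one instance, although Theorem~\ref{T:correct}(1) applies to them.
We do not know whether tameness is decidable without closure under identification.
And we have not treated separate facts.
These would bring in the problem of whether a polynomial vanishes on all solutions of a set of constraints (Bulatov \& Rafiey, 2022), because the product of a polynomial and a free sign is non-negative on those solutions only if it vanishes on them.

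\section*{The Appendices}
\appendix

\section{Proof of Theorem \ref{T:tame}}

We use Farkas' Lemma in the following form.
Let $L_0,\dots,L_j$ be rational linear functions of the coefficients of a sum on some fixed set of variables.
Suppose $L_0(F)\ge0$ for every sum $F$ with $L_1(F),\dots,L_j(F)\ge0$.
Then there are $\beta_i\ge0$ such that $L_0(T)\ge\sum_{i\ge1}\beta_iL_i(T)$ for every term $T$.

\begin{Defn}
Let $\mu$ be a local distribution on $V$, and let $y$ be an assignment on $V\times D^m$.
\begin{compactenum}[1)]
\item For $i\in[1..m]$, the assignment $\pi_i$ on $V\times D^m$ is given by $\pi_i(v,\tau)=\tau_i$.
\item $(y\mu)_U$ is the distribution of $v\mapsto y\bigl(v,(t^1(v),\dots,t^m(v))\bigr)$, where $t^1,\dots,t^m$ are drawn independently from $\mu_U$.
\end{compactenum}
\end{Defn}

These distributions have consistent marginals, so $y\mu$ is a local distribution of the same level.

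\begin{Lem}\label{L:closure}
Let $G$ be a sum on $V$ whose value is non-negative under every local distribution of level $\ell$.
Let $\mu$ be one of these with $\mu(G)=0$.
Suppose every penalty on $V\times D^m$ that vanishes at $\pi_1,\dots,\pi_m$ vanishes at $y$.
Then $(y\mu)(G)=0$.
\pf
For a sum $P$ on $V\times D^m$, the inequalities $P(y')\ge0$ for all $y'$, together with $-\sum_iP(\pi_i)\ge0$, imply $-P(y)\ge0$.
So by Farkas' Lemma there are $\alpha\ge0$ and $\beta_{y'}\ge0$ such that every term $T$ on $V\times D^m$ satisfies
\[T(y)+\sum_{y'}\beta_{y'}T(y')\le\alpha\sum_iT(\pi_i).\]
Take a term $f(v_1,\dots,v_j)$ of $G$, and draw $t^1,\dots,t^m$ independently from $\mu$ on its variables.
Let $T$ be obtained by replacing each of these variables $v$ by $(v,(t^1(v),\dots,t^m(v)))$.
The new variables are distinct, so $T$ is a term.
Taking expectations and adding over the terms of $G$ gives
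\[(y\mu)(G)+\sum_{y'}\beta_{y'}(y'\mu)(G)\le\alpha m\,\mu(G)=0.\]
Every summand on the left is non-negative, so $(y\mu)(G)=0$.
\eop{Lem\ref{L:closure}}
\end{Lem}

\begin{Defn}
A pin $b$ on $U$ is \defn{charged} iff some penalty on $U$ is positive at $b$.
\end{Defn}

Whether $b$ is charged depends only on how many times it takes each value, and every extension of a charged pin is charged.
By Dickson's Lemma a subset of $\mathbb{N}^d$ has finitely many minimal elements.
So there is an $n\ge1$, depending only on $\Gamma$, such that every charged pin has a charged restriction with at most $n$ variables.
We fix this $n$ for the rest of this appendix.

\begin{Lem}\label{L:uncharged}
Let $F$ be a penalty on $V$, and let $\mu$ be a local distribution on $V$ of level $\ell\ge dn+k$.
If the support of $\mu$ contains no charged pin then $\mu(F)=0$.
\pf
$F$ vanishes at every uncharged assignment on $V$.
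This settles the case $|V|\le\ell$.
Otherwise choose $U\subseteq V$ with $|U|=dn$.

Take $a\in D^U$, and choose a value $c$ that $a$ takes at least $n$ times.
Let $t$ range over the assignments on subsets of $V-U$ that do not take the value $c$.
Let $[t]$ be the assignment on $V$ that extends $(a,t)$ and equals $c$ elsewhere.
For any sum $S$ put
\[S_a(t)=\sum_{t'\subseteq t}(-1)^{|t|-|t'|}S([t']).\]
If $T$ is a term then $T_a(t)=0$ unless every variable of $t$ occurs in $T$.
By M\"obius inversion, $T(a,x)=\sum_{t\subseteq x}T_a(t)$ for all $x\in D^{V-U}$.
The set $U$ together with the variables of $T$ has at most $\ell$ elements.
So we may take expectations term by term, and obtain
\[\mu(F)=\sum_a\ \sum_{|t|\le k}F_a(t)\,\mu(a,t),\]
where $\mu(a,t)$ is the probability of the assignment $(a,t)$.

Suppose $\mu(a,t)>0$, so that $(a,t)$ is uncharged, and let $t'\subseteq t$.
Since $a$ takes the value $c$ at least $n$ times, every restriction of $[t']$ to at most $n$ variables is a renamed restriction of $(a,t)$.
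Hence $[t']$ is uncharged, and $F([t'])=0$.
So $F_a(t)=0$, and therefore $\mu(F)=0$.
\eop{Lem\ref{L:uncharged}}
\end{Lem}

The next lemma is the known interpolation property (Baker \& Pixley, 1975; Feder \& Vardi, 1998), in the form that we need.

\begin{Lem}\label{L:nu}
Let $q:D^K\to D$ be near-unanimous on its image $E$.
\begin{compactenum}[1)]
\item Suppose $R\subseteq D^W$ is closed under $q$, and $t\in E^W$.
If on each set of fewer than $K$ variables $t$ agrees with some member of $R$, then $t\in R$.
\item For each $W\subseteq V$ with $|W|\le2K$, let $R_W\subseteq D^W$ be non-empty and closed under $q$.
Suppose $R_{W'}$ is the projection of $R_W$ whenever $W'\subseteq W$.
Then some $x\in E^V$ has $x|W\in R_W$ whenever $|W|<K$.
\end{compactenum}
\pf
The diagonal $e$ of $q$ maps $D$ into $E$, fixes $E$ pointwise, and preserves every set closed under $q$.

(1) We show by induction on $|W'|$ that $t$ agrees on $W'$ with a member of $R$.
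If $|W'|\ge K$ then choose distinct $w_1,\dots,w_K\in W'$, and $x^i\in R$ agreeing with $t$ on $W'-\{w_i\}$.
Then $q(e(x^1),\dots,e(x^K))$ is in $R$ and agrees with $t$ on $W'$.

(2) List the subsets of $V$ with fewer than $K$ elements as $W_1,\dots,W_r$.
Let $X_j$ be the set of $x\in E^V$ such that $x|W_i\in R_{W_i}$ for all $i\le j$.
It is closed under $q$.
We show by induction on $j$ that if $|W|<K$ then every $t\in R_W\cap E^W$ extends to a member of $X_j$.
This is clear for $j=0$.

For the step, extend $t$ to $t'\in R_{W\cup W_{j+1}}$.
After applying $e$ we may suppose that $t'$ takes its values in $E$.
By the inductive hypothesis each restriction of $t'$ to fewer than $K$ variables extends to a member of $X_j$.
By (1), applied to a projection of $X_j$, so does $t'$.
That member is in $X_{j+1}$.
Finally take $j=r$ and $W=\{\}$.
\eop{Lem\ref{L:nu}}
\end{Lem}

\begin{Thm}[Theorem \ref{T:tame} Tame Languages]\label{A:tame}
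Every tame language is local.
\pf
Up to renaming there are finitely many pins with at most $n$ variables.
Choose $K\ge3$ such that each tame one has a $K$-ary witness, and put $\ell=dn+k+2K$.
All local distributions below have level $\ell$.
Assume that $F$ is a penalty on $V$ that has a negative value under some local distribution.

\smallskip\textit{Step 1: a sum whose local minimum is zero.}
For each charged pin on a subset $U$ of $V$ with $|U|\le n$, choose a penalty on $U$ that is positive at it.
Let $N$ be the sum of these penalties.
Then $\mu(N)\ge0$ for every $\mu$, and $\mu(N)>0$ if the support of $\mu$ contains a charged pin.
So by Lemma~\ref{L:uncharged}, $\mu(F)<0$ implies $\mu(N)>0$.

Let $\lambda$ be the largest value of $-\mu(F)/\mu(N)$ over those vertices $\mu$ of the polytope of local distributions that have $\mu(F)<0$.
Let $\mu^0$ attain it.
Then $\lambda$ is a positive rational.
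The sum $G=F+\lambda N$ has $\mu(G)\ge0$ for every $\mu$.
Call $\mu$ \textit{optimal} iff $\mu(G)=0$.
Thus $\mu^0$ is optimal and $\mu^0(F)<0$.

\smallskip\textit{Step 2: a pin that is both charged and tame.}
Regard $\pi_1$ as a pin on $V\times D$.
Let $\mathcal{G}$ be the set of tame pins $g$ with $\pi_1\to g$.
Since $\Gamma$ is tame, a sum that is non-negative at every member of $\mathcal{G}$ is non-negative at $\pi_1$.
By Farkas' Lemma there are $\beta_g\ge0$ such that $T(\pi_1)\ge\sum_{g\in\mathcal{G}}\beta_gT(g)$ for every term $T$ on $V\times D$.
Taking expectations as in Lemma~\ref{L:closure} gives
\[0>\mu^0(F)\ge\sum_{g\in\mathcal{G}}\beta_g\,(g\mu^0)(F).\]
So $(g\mu^0)(F)<0$ for some $g\in\mathcal{G}$.

Since $\pi_1\to g$, Lemma~\ref{L:closure} shows that $g\mu^0$ is optimal.
By Lemma~\ref{L:uncharged} its support contains a charged pin $b$, on a set $B$ which we may take to have at most $n$ elements.
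For some $t\in D^B$ we have $b(v)=g(v,t(v))$ for all $v\in B$.
So $b$ is a renamed restriction of $g$, and is tame.
Let $q$ be a $K$-ary witness for $b$, with image $E$.

\smallskip\textit{Step 3: closing the optimal support.}
For $|U|\le\ell$, let $S_U$ be the set of assignments on $U$ that are in the support of some optimal local distribution.
By averaging finitely many optimal local distributions, we get an optimal $\mu^*$ such that each $\mu^*_U$ has support $S_U$.
In particular $S_{U'}$ is the projection of $S_U$ whenever $U'\subseteq U$.
Also $b\in S_B$.

Define $y$ on $V\times D^K$ as follows.
If $v\in B$ and $\tau=(b(v),\dots,b(v))$ then $y(v,\tau)=b(v)$.
Otherwise $y(v,\tau)=q(\tau)$.
On the variables of the first kind, $y$ and all the $\pi_i$ equal one renamed copy of $b$.
On the other variables $y=q(\pi_1,\dots,\pi_K)$.
Since $q$ is a morphism from $b$ to $b$, Lemma~\ref{L:closure} applies, and $y\mu^*$ is optimal.
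Therefore, for each $U$ with $|U|\le\ell$, the set
\[S^b_U=\{t\in D^{U-B}:(b|(U\cap B),\,t)\in S_U\}\]
is closed under $q$.

\smallskip\textit{Step 4: an assignment inside the optimal support.}
Apply Lemma~\ref{L:nu}(2) on $V-B$, with $R_W=S^b_{B\cup W}$.
This gives $x'\in E^{V-B}$ such that $(b,x'|W)\in S_{B\cup W}$ whenever $W\subseteq V-B$ and $|W|<K$.
Put $x=(b,x')$.

Take any $U$ with $|U|\le\ell$.
If $W\subseteq U-B$ and $|W|<K$ then $x|((U\cap B)\cup W)$ is in the support of $\mu^*$, and so extends to a member of $S_U$.
Hence Lemma~\ref{L:nu}(1), applied to $S^b_U$, gives $x|U\in S_U$.

So for small $\varepsilon>0$, $(\mu^*-\varepsilon\delta_x)/(1-\varepsilon)$ is a local distribution.
Its value on $G$ is non-negative and $\mu^*(G)=0$, so $G(x)\le0$.
But $x$ extends the charged pin $b$, so $N(x)>0$.
Thus $F(x)\le-\lambda N(x)<0$, which is impossible for a penalty.
\eop{Thm\ref{A:tame}}
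\end{Thm}

\section{Proof of Theorem \ref{T:untame}}

A \defn{game} with $s$ labels is a bipartite graph with at least one edge, together with a map $p_{aa'}:[1..s]\to[1..s]$ for each edge from a left vertex $a$ to a right vertex $a'$.
A labelling of the vertices satisfies this edge iff $p_{aa'}$ sends the label of $a$ to the label of $a'$.
The \defn{value} of the game is the largest fraction of its edges that one labelling satisfies.
We need the following known facts.

\begin{Lem}\label{L:games}
There is a positive integer $C$ such that, for each rational $\eta\in(0,1]$ and $s=\lceil(2/\eta)^C\rceil$, games with $s$ labels have these properties.
\begin{compactenum}[1)]
\item It is NP-hard to distinguish games of value 1 from games of value at most $\eta$.
\item For every $\ell\ge2$ there is a game of value at most $\eta$, with a local distribution of level $\ell$ on its labellings that satisfies each edge with probability 1.
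\end{compactenum}
\pf
Part (1) is the hardness of Label Cover, which comes from the PCP theorem (Arora, Lund, Motwani, Sudan, \& Szegedy, 1998) and parallel repetition (Raz, 1998).

For (2) we use a theorem of Schoenebeck (2008).
For every level there is a system of three-variable parity equations such that no assignment satisfies more than $\frac23$ of them, while a local distribution of that level satisfies each with probability 1.
The game between its equations and its variables has value at most $\frac89$.
By Raz's theorem $j=O(\log(2/\eta))$ repetitions reduce the value to at most $\eta$.
The label of a vertex in the repeated game is determined by at most $3j$ variables, so level $3j\ell$ for the equations gives level $\ell$ for the game.
In both parts, label sets can be padded to size $s$ without changing the value.
\eop{Lem\ref{L:games}}
\end{Lem}

\begin{Defn}
Let $H$ be a sum on $U$.
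A pin $b$ on $U$ is \defn{critical} for $H$ iff $H(b)<0$, and whenever $b\to u$ and $H(u)<0$ then $u\to b$.
\end{Defn}

\begin{Lem}\label{L:reduction}
Let $b$ be critical for a sum $H$ on $U$, and let $K$ be the number defined in Step 1 below.
If $b$ has no $K$-ary witness then $\Gamma$ is not local, and $\Neg(\Gamma)$ is NP-hard for integer coefficients written in unary.
\pf
\textit{Step 1: penalties that recognise morphisms.}
Fix an arity $m$.
Consider each pair $(u,\varphi)$ such that $\varphi:D^m\to D$ is not a morphism from $b$ to $u$.
For it choose a penalty $P$ on some $U\cup W$, and $x^1,\dots,x^m\in Z_b(P)$, with $P(u,\varphi(x^1,\dots,x^m))>0$.
Take the sets $W$ to be disjoint.
Let $W_m$ be their union, and let $P_m$ be the sum of the chosen penalties, scaled so that its positive values are at least 1.
Define $\tau_m:W_m\to D^m$ on each $W$ by $\tau_m(w)=(x^1(w),\dots,x^m(w))$.
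Then for all $u$ and $\varphi$,
\begin{equation}\label{E:test}
P_m(u,\varphi\circ\tau_m)=0\quad\text{iff}\quad\varphi\text{ is a morphism from $b$ to $u$.}
\end{equation}
Let $M\ge1$ be a rational upper bound for $P_1$.
Rescale $H$ so that $H(b)\le-3M$.
Put
\[M'=\max|H|,\qquad\gamma=M'(2d)^{|W_1|},\qquad\eta=1/(2\gamma^2).\]
Take $s$ from Lemma~\ref{L:games}, and put $K=2s\ge4$.

\smallskip\textit{Step 2: what the lack of a witness provides.}
Choose a unary morphism $e$ from $b$ to $b$ whose image $E$ is as small as possible.
By composing with $e$ we see that
\begin{equation}\label{E:core}
\text{every unary morphism from $b$ to $b$ with image in $E$ permutes $E$.}
\end{equation}
After replacing $e$ by a power, we may suppose that it fixes $E$ pointwise.

Let $Q$ be the set of $K$-ary morphisms from $b$ to $b$ whose image is in $E$ and whose diagonal fixes $E$ pointwise.
A \textit{row} is a non-constant element of $E^K$ in which $K-1$ entries are equal.
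An operation is \textit{right} on a row iff it returns the repeated entry.
No member of $Q$ is right on all rows, since it would be a witness.
Let $\{\rho_1,\dots,\rho_\nu\}$ be a minimal set of rows on all of which no one member of $Q$ is right.
Let $c_i$ be the repeated entry of $\rho_i$.

Given fewer than $K$ rows, some position holds the repeated entry in each.
The projection onto that position, followed by $e$, is in $Q$ and is right on them.
Hence $\nu\ge K$.
By minimality, for each $i$ there is $\varphi_i\in Q$ with $\varphi_i(\rho_j)=c_j$ for all $j\ne i$.
By first applying $e$ to its arguments, we may suppose that the diagonal of $\varphi_i$ is $e$.

\smallskip\textit{Step 3: the sum.}
Take a game with $s$ labels and $n$ edges.
A \textit{choice} is a pair consisting of a vertex and a label.
The choice $(a,i)$ has \textit{type} $i$ if $a$ is a left vertex, and type $s+i$ if $a$ is a right vertex.
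For each edge $(a,a')$ and each $J\subseteq[1..s]$, form the \textit{group}
\[Y=\{(a,i):p_{aa'}(i)\in J\}\cup\{(a',j):j\notin J\}.\]
Its members have different types.
If a labelling satisfies the edge then it makes exactly one of the choices in $Y$.

We use a set $X$ of variables disjoint from $U$.
It contains $z_t$ for each $t\in D$, $x_w$ for each choice $w$, and some fresh variables described below.
A \textit{test} is a map $\sigma:D^m\to X$.
Given $u\in D^U$ and $y\in D^X$, the test \textit{passes} iff $y\circ\sigma$ is a morphism from $b$ to $u$.
There are two kinds of test.
\begin{compactenum}[1)]
\item Each group $Y$ has a test with $m=K$ and weight $M'n(2d)^{|W_K|}$.
It sends $(t,\dots,t)$ to $z_t$.
It sends $\rho_i$ to $x_w$ if $Y$ has a member $w$ of type $i$, and to $z_{c_i}$ otherwise.
It sends each remaining tuple to a fresh variable.
\item Each choice $w$ has a test with $m=1$, whose weight is the degree of the vertex of $w$.
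If $w$ has type $i$, the test sends $t$ to $x_w$ when $e(t)=c_i$, and to $z_{e(t)}$ otherwise.
\end{compactenum}

By (\ref{E:test}), a test passes iff $P_m(u,y\circ\sigma\circ\tau_m)=0$.
This expression may repeat variables within a term, so we make copies.
Let $L=2d\max\{1,|W_1|,|W_K|\}$, and replace $X$ by $X\times[1..L]$.
Consider all injections $W_m\to X\times[1..L]$ whose first component is $\sigma\circ\tau_m$.
Let $P_\sigma$ be the average of the copies of $P_m$ obtained by renaming along these injections.
Then $P_\sigma$ is a penalty, and it has two further properties.
\begin{compactenum}[A)]
\item If all copies of each $v\in X$ have the value $y(v)$ then $P_\sigma=P_m(u,y\circ\sigma\circ\tau_m)$.
\item Given any assignment, let $y(v)$ be a most frequent value among the copies of $v$.
If $\sigma$ fails for $u$ and $y$ then $P_\sigma\ge(2d)^{-|W_m|}$.
\end{compactenum}
For (B), choose the injection at random one variable at a time.
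At each step the chance of choosing a copy with the most frequent value is at least $(L/d-|W_m|)/L\ge1/(2d)$.

Our sum is
\[F=nH+\sum_\sigma\mathit{weight}(\sigma)\,P_\sigma.\]
Its coefficients are polynomially bounded, and they have a common denominator that does not depend on the game.
So a positive multiple of $F$, with integer coefficients in unary, can be written down in polynomial time.

\smallskip\textit{Step 4: if the game has value 1 then $F$ has a negative value.}
Take a labelling that satisfies every edge.
Put $u=b$ and $y(z_t)=e(t)$.
For a choice $w$ of type $i$, put $y(x_w)=\varphi_i(\rho_i)$ if the labelling makes this choice, and $y(x_w)=c_i$ otherwise.
Each group has exactly one chosen member, say of type $i$.
So we can give its fresh variables values that make $y\circ\sigma=\varphi_i$, and its test passes.
The test of a choice that is not made has $y\circ\sigma=e$, so it passes too.

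Give all copies of $v$ the value $y(v)$.
The degrees add up to $2n$, so by (A) we have $F\le-3Mn+2Mn<0$.

\smallskip\textit{Step 5: if $F$ has a negative value then the game has value greater than $\eta$.}
Take an assignment at which $F<0$.
Let $u$ be its restriction to $U$, and define $y$ as in (B).
Then $H(u)<0$, and the tests together contribute less than $M'n$.
So by (B) every group test passes, and the choice tests that fail have total weight less than $\gamma n$.

The map $\zeta(t)=y(z_t)$ is the diagonal of $y\circ\sigma$ for any group test $\sigma$.
So it is a morphism from $b$ to $u$.
Since $b$ is critical there is a unary morphism $h_0$ from $u$ to $b$.
By (\ref{E:core}), $e\circ h_0\circ\zeta$ permutes $E$, say with order $j$.
Put $h=(e\circ h_0\circ\zeta)^{j-1}\circ e\circ h_0$.
Then $h$ is a morphism from $u$ to $b$ with image in $E$, and $h\circ\zeta$ fixes $E$ pointwise.

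Suppose the test $\sigma$ of a choice $w$ of type $i$ passes.
Then $h\circ y\circ\sigma$ is a morphism from $b$ to $b$ with image in $E$, and it fixes every element of $E-\{c_i\}$.
By (\ref{E:core}) it also fixes $c_i$.
That is, $h(y(x_w))=c_i$.

Now let $\sigma$ be the test of a group $Y$.
Then $h\circ y\circ\sigma\in Q$.
If the tests of all the members of $Y$ passed, this operation would be right on all of $\rho_1,\dots,\rho_\nu$.
So every group contains a choice whose test fails.

Let $\Lab(a)$ be the set of labels $i$ such that the test of $(a,i)$ fails.
For an edge $(a,a')$, consider the group with $J=\Lab(a')$.
Its failing member cannot be at $a'$.
So there is $i\in\Lab(a)$ with $p_{aa'}(i)\in\Lab(a')$.

The sum over all edges of $|\Lab(a)|+|\Lab(a')|$ is the total weight of the failing choice tests, which is less than $\gamma n$.
So more than half of the edges have $|\Lab(a)|+|\Lab(a')|\le2\gamma$, and hence $|\Lab(a)|\,|\Lab(a')|\le\gamma^2$.
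Label each non-isolated vertex $a$ by a random element of $\Lab(a)$.
The expected fraction of satisfied edges exceeds $1/(2\gamma^2)=\eta$.

Steps 4 and 5, with Lemma~\ref{L:games}(1), prove NP-hardness.

\smallskip\textit{Step 6: $\Gamma$ is not local.}
Given $\ell\ge k$, take the game of Lemma~\ref{L:games}(2) for level $2\ell$.
By Step 5, $F$ is a penalty.
In Step 4 the value of each variable is determined by the labels of at most two vertices.
So Step 4 turns the local distribution on labellings into a local distribution $\mu$ of level $\ell$.

All the variables of a group test are determined by the two ends of one edge, and this edge is satisfied with probability 1.
So $\mu(P_\sigma)=0$ for each group test.
The choice tests at a vertex are determined by its label, and at most one of them fails.
Hence $\mu(F)\le-3Mn+2Mn<0$.
\eop{Lem\ref{L:reduction}}
\end{Lem}

\begin{Thm}[Theorem \ref{T:untame} Untame Languages]\label{A:untame}
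If $\Gamma$ is not tame then it is not local, and $\Neg(\Gamma)$ is NP-complete, even for integer coefficients written in unary.
\pf
There are $H$ and $b_0$ such that the set $\{u:b_0\to u\text{ and }H(u)<0\}$ contains $b_0$ but no tame pin.
This set is finite and $\to$ is transitive, so it contains a pin $b$ that is critical for $H$.
Since $b$ has no witness, Lemma~\ref{L:reduction} applies.
Membership of NP is shown by guessing an assignment.
\eop{Thm\ref{A:untame}}
\end{Thm}

\section{Proof of Theorems \ref{T:threshold} to \ref{T:literal}}

\noindent\textbf{Proof of Theorem \ref{T:threshold} (Fixed Thresholds)}

For each relation take the function that is $t-1$ on the relation and $t$ off it.
If constraints may repeat variables, close this language under identification.
An assignment satisfies more than a fraction $t$ of a list iff the corresponding sum is negative there.
Now apply Theorems~\ref{T:tame} and~\ref{T:untame}.
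\eop{Thm\ref{T:threshold}}

\medskip\noindent\textbf{Proof of Theorem \ref{T:correct} (Correctness)}

(1) Take $\ell$ from Theorem~\ref{T:tame}.
If a description is coherent then the marginals of a satisfying distribution give $\mu$.

Suppose it is incoherent.
Then no non-negative measure $p$ on $D^V$ has $p(F_r)\le-1$ for the defeasible rules and $p(F_r)\le0$ for the warning rules.
Indeed there is a defeasible rule, so such a measure would be non-zero and could be normalised.
By Farkas' Lemma there are rational $\lambda_r\ge0$, with $\lambda_r>0$ for some defeasible rule, such that $\sum_r\lambda_rF_r$ is a penalty.
A local distribution with the stated inequalities would give this penalty a negative value, so there is none.

The existence of $\mu$ is a linear program of polynomial size.
For entailment add the opposite rule.

(2) A non-empty sum with positive integer coefficients in unary is the deficit of a defeasible rule.
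This rule alone is coherent iff the sum has a negative value, so Theorem~\ref{T:untame} gives NP-hardness.
By Carath\'eodory's Theorem a coherent description with $j$ rules is satisfied by a distribution on at most $j+1$ assignments.
We can guess these and solve a linear program, so coherence is in NP.
\eop{Thm\ref{T:correct}}

\medskip\noindent\textbf{Proof of Theorem \ref{T:decide} (Decidability)}

By closure under identification, any substitution of variables for variables turns sums into sums and penalties into penalties.
This has two consequences.

First, $\varphi:D^m\to D$ is a morphism from $b$ to $u$ iff every penalty on $U\cup D^m$ that vanishes at $(b,\pi)$ for each of the $m$ projections $\pi$ vanishes at $(u,\varphi)$.
A linear program decides this, and finds a violating penalty if there is one.
So we can compute morphisms, critical pins, and the number $K$ of Lemma~\ref{L:reduction}.

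Second, use $D$ itself as a set of variables, and let $b\in D^U$.
A morphism between pins $g$ and $g'$ on $D$ is also a morphism from $g\circ b$ to $g'\circ b$.
A sum $H$ on $U$ gives the sum $g\mapsto H(g\circ b)$ on $D$.
So Definition~\ref{D:tame}(3) need only be checked for the identity pin $\mathit{id}$ on $D$.

Now run two enumerations in parallel.
For $K=3,4,\dots$ the first computes the set of pins $g$ on $D$ that have a $K$-ary witness and satisfy $\mathit{id}\to g$.
It halts if every sum that is non-negative on this set is non-negative at $\mathit{id}$, which is again a linear program.
There are finitely many pins on $D$, so it halts iff $\Gamma$ is tame.

The second lists all sums $H$ and their critical pins $b$.
It halts if $b$ has no $K$-ary witness, for the $K$ of Lemma~\ref{L:reduction}.
If $\Gamma$ is not tame then it halts, by the proof of Theorem~\ref{A:untame}.
If it halts then $\Gamma$ is not local, and so by Theorem~\ref{T:tame} it is not tame.
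\eop{Thm\ref{T:decide}}

\medskip\noindent\textbf{Proof of Theorem \ref{T:boolean} (Propositional Languages)}

In case (1) every penalty is zero, so every pin is tame.
In case (2) no sum has a negative value.
In case (3) each $Z_b(P)$ is a product of subsets of $D$, so the ternary majority operation is a witness for every pin.
So in each case $\Gamma$ is tame.

Suppose all three fail.
Averaging a function of positive mean over all sign changes shows that every non-negative rational constant is a sum.
Let $H$ be a term whose minimum is negative and is attained at $b$.
Suppose $b\to u$.
Since $H-H(b)$ is a penalty, $H(u)=H(b)$.
If $G$ is any sum on new variables, we can choose $\alpha,\beta\ge0$ such that $G+\alpha H+\beta$ has minimum zero.
Hence a witness for $u$ must preserve the set of minimisers of $G$.

Some $f\in\Gamma$ has a non-zero Fourier coefficient $\hat f(S)$ with $|S|\ge2$.
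Averaging $f$ over the sign changes that are even on $S$ gives a constant plus $\hat f(S)\prod_{i\in S}x_i$.
One further sign change reverses the sign of the product.
So both parity relations of arity $|S|$ are sets of minimisers, apart from unused variables.
If $|S|=2$ then so is the not-all-equal relation, which minimises $x_1x_2+x_2x_3+x_1x_3$.

On a two-element domain a witness is a constant or a near-unanimity operation.
By the facts recalled in Section~\ref{S:examples}, $u$ has no witness.
So $\Gamma$ is not tame.
\eop{Thm\ref{T:boolean}}

\medskip\noindent\textbf{Proof of Theorem \ref{T:literal} (Literal Rules)}

(1) Let $\langle\cdot,\cdot\rangle$ be the inner product given by the uniform distribution.
Each $F_r$ has mean zero, because the atom of its consequent does not occur in its antecedent.
We claim that a description is coherent iff some linear combination $w$ of its deficits has $\langle w,F_r\rangle<0$ for the defeasible rules and $\langle w,F_r\rangle\le0$ for the warning rules.

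Given a satisfying distribution, let $w$ be the orthogonal projection of its density onto the span of the deficits.
Conversely, given $w$, the function $1+\varepsilon w$ is a density for small $\varepsilon>0$.
Under it $F_r$ has expectation $\varepsilon\langle w,F_r\rangle$.

This is a system of linear inequalities with one unknown for each rule.
Each coefficient $\langle F_r,F_{r'}\rangle$ is a signed sum of four probabilities of conjunctions of literals, and so is computed in polynomial time.
Hence coherence is in P.
The opposite of a literal rule is a literal rule, so entailment is in P too.

(2) Membership of NP follows as in Theorem~\ref{T:correct}(2).
Take a 3-CNF formula with $m$ clauses, each on distinct atoms.
Let $A_j$ be the conjunction of literals which says that the $j$th clause is false.

Suppose $t<\frac12$.
With a new atom $y$, take the rules $\{\}\Rightarrow y$, $A_j\leadsto y$, and $A_j\leadsto\neg y$.
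The warning rules give $p(A_j)\le2t\,p(A_j)$, so $p(A_j)=0$ for all $j$.
Hence the description is coherent iff the formula is satisfiable.

Suppose $t>\frac12$.
Put $\rho=(1-t)/t<1$, and choose $n=O(\log m)$ with $m\rho^{n-1}<t$.
With new atoms $y_1,\dots,y_n$, take the rules
\[A_j\Rightarrow y_1,\qquad y_i\Rightarrow y_{i+1},\qquad y_{i+1}\Rightarrow\neg y_i\qquad(j\in[1..m],\ i\in[1..n-1]).\]
If $p$ satisfies them then $t\,p(y_i)<p(y_i\wedge y_{i+1})<(1-t)\,p(y_{i+1})$.
Hence $t\,p(A_j)<p(y_1)\le\rho^{n-1}$.
So $\sum_jp(A_j)<1$, and the formula is satisfiable.

Conversely, take a model of the formula and a number $B>1/(1-t)$.
Choose $i\in[1..n]$ with probability proportional to $B^i$, and make exactly $y_i,\dots,y_n$ true.
If $i=1$ then choose the original atoms uniformly at random; otherwise use the model.
Every antecedent has positive probability.
The rules of the first two kinds have no counter-examples, and $p(y_i\mid y_{i+1})\le1/B<1-t$.
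So all the rules are satisfied.
\eop{Thm\ref{T:literal}}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace{-1.5em}Alon, N., Gutin, G., Kim, E. J., Szeider, S., \& Yeo, A. (2011). Solving MAX-$r$-SAT above a tight lower bound. \textit{Algorithmica}, 61.

Arora, S., Lund, C., Motwani, R., Sudan, M., \& Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \textit{Journal of the ACM}, 45.

Baker, K. A., \& Pixley, A. F. (1975). Polynomial interpolation and the Chinese Remainder Theorem for algebraic systems. \textit{Mathematische Zeitschrift}, 143.

Barto, L., Butti, S., Kazda, A., Viola, C., \& \v{Z}ivn\'y, S. (2024). The rise of plurimorphisms: Algebraic approach to approximation. arXiv:2401.15186.

Billington, D. (2017). Principles and examples of plausible reasoning and Propositional Plausible Logic. arXiv preprint.

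Billington, D. (2026). Plausible reasoning and first-order Plausible Logic. arXiv:2604.19036.

Bulatov, A. A. (2017). A dichotomy theorem for nonuniform CSPs. In \textit{Proceedings of FOCS 2017}.

Bulatov, A. A., \& Rafiey, A. (2022). On the complexity of CSP-based ideal membership problems. In \textit{Proceedings of STOC 2022}.

Cohen, D. A., Cooper, M. C., Creed, P., Jeavons, P. G., \& \v{Z}ivn\'y, S. (2013). An algebraic theory of complexity for discrete optimization. \textit{SIAM Journal on Computing}, 42.

Dalmau, V., Krokhin, A., \& Manokaran, R. (2018). Towards a characterization of constant-factor approximable finite-valued CSPs. \textit{Journal of Computer and System Sciences}, 97.

Feder, T., \& Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. \textit{SIAM Journal on Computing}, 28.

Georgakopoulos, G., Kavvadias, D., \& Papadimitriou, C. H. (1988). Probabilistic satisfiability. \textit{Journal of Complexity}, 4.

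Jeavons, P., Cohen, D., \& Gyssens, M. (1997). Closure properties of constraints. \textit{Journal of the ACM}, 44.

Kern-Isberner, G., \& Thimm, M. (2010). Novel semantical approaches to relational probabilistic conditionals. In \textit{Proceedings of KR 2010}.

Kolmogorov, V., Krokhin, A., \& Rol\'inek, M. (2017). The complexity of general-valued CSPs. \textit{SIAM Journal on Computing}, 46.

Lai, T., Endrullis, J., \& Moss, L. S. (2016). Majority digraphs. \textit{Proceedings of the American Mathematical Society}, 144.

Lukasiewicz, T. (1999). Probabilistic deduction with conditional constraints over basic events. \textit{Journal of Artificial Intelligence Research}, 10.

Lund, C., \& Yannakakis, M. (1994). On the hardness of approximating minimization problems. \textit{Journal of the ACM}, 41.

Moss, L. S., \& Pedersen, A. P. (2026). Measurable majorities are not finitely axiomatizable. arXiv:2606.25954.

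Paris, J. B., \& Simmonds, R. (2009). O is not enough. \textit{Review of Symbolic Logic}, 2.

Raz, R. (1998). A parallel repetition theorem. \textit{SIAM Journal on Computing}, 27.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. In \textit{Proceedings of FOCS 2008}.

Sherali, H. D., \& Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \textit{SIAM Journal on Discrete Mathematics}, 3.

Thapper, J., \& \v{Z}ivn\'y, S. (2016). The complexity of finite-valued CSPs. \textit{Journal of the ACM}, 63.

Thapper, J., \& \v{Z}ivn\'y, S. (2017). The power of Sherali--Adams relaxations for general-valued CSPs. \textit{SIAM Journal on Computing}, 46.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. \textit{Journal of the ACM}, 67.

\endgroup
\end{document}
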